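# The cost of a fixed hedge ratio in pairs trading with proportional transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the pairs trading model of Xing (2019), the investor chooses the times and sizes of her trades but holds the two stocks in a fixed ratio of shares. We determine how far the optimum improves when this restriction is removed, for exponential utility, imperfectly correlated stocks, a long horizon $T$ and a small proportional cost $\varepsilon$. Admissible strategies with a fixed ratio have a certainty equivalent gain of order at most $T$, uniformly in the ratio and in the costs. If the two legs may be rebalanced separately, the optimal gain has the exact order
$$T\min\{T,\varepsilon^{-2/3}\}+T\min\{m^2T^2,m^4\varepsilon^{-2}\},$$
where $2m$ is the difference between the return variances of the stocks. The long-run gain per unit of time is therefore of order $\varepsilon^{-2}$ for unequal volatilities and $\varepsilon^{-2/3}$ for equal volatilities. When both costs are positive and vanish in a fixed proportion, we also identify the leading constants through a free boundary problem.

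**Keywords:** Cointegration, exponential utility, free boundary problem, hedge ratio, pairs trading, transaction costs.

## 1 Introduction

A pairs trade is a long position in one stock against a short position in a related stock, placed in the expectation that their relative price will revert. The trader must decide when to trade, how much to trade, and in what ratio to hold the two stocks. The ratio is often fixed in advance. This paper measures the cost of that convention.

Mudchanatongsuk, Primbs and Wong (2008) modeled one stock as a geometric Brownian motion and the log-spread as an Ornstein–Uhlenbeck process, and solved the frictionless problem for dollar-neutral portfolios. Tourin and Yan (2013) allowed arbitrary holdings. Xing (2019) added proportional costs to the first model and optimized both the times and the sizes of trades by singular control, under the delta-neutral rule that each share bought is matched by a share sold. Liu and Timmermann (2013) showed that delta-neutral convergence trades are generally suboptimal; see also Angoshtari (2016). Those two papers concern power utility without costs. Since changing the ratio requires extra trading, they do not tell us how much of the improvement survives in Xing's problem.

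A second line of work concerns long horizons. For one frictionless mean-reverting asset, the exponential certainty equivalent grows superlinearly in $T$; see Föllmer and Schachermayer (2008), Guasoni, Nagy and Rásonyi (2021), and Hoffmann and Rásonyi (2026). Dolinsky (2025) showed that linear price impact restores linear growth for an Ornstein–Uhlenbeck price. For proportional costs, Guasoni and Muhle-Karbe (2015) found the long-run rate when investment opportunities are constant. The small-cost expansions of Whalley and Wilmott (1997) and Possamaï, Soner and Touzi (2015) subtract a term of order $\varepsilon^{2/3}$ from a finite frictionless value. They do not give the long-run rate of a cointegrated pair, whose frictionless rate is infinite.

We prove three results for exponential utility and imperfectly correlated stocks. First, with a fixed ratio the gain per unit of time is bounded, even if trading is free and the ratio is chosen optimally. Second, we find the order of the unrestricted optimum simultaneously for all large $T$ and small $\varepsilon$. An explicit strategy with finitely many trades attains it. In the long run, the delta-neutral optimum thus captures only a fraction $O(\varepsilon^2)$ of the available gain if the volatilities differ, and $O(\varepsilon^{2/3})$ if they agree. Third, for positive costs in a fixed proportion, we obtain the sharp long-run constants in both cases and in the transition window $m\asymp\varepsilon^{1/3}$. To our knowledge these results are new.

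Several of our tools are borrowed. The entropy bound is standard; see Guasoni and Muhle-Karbe (2015). Changing a volatility by moving a price inside the bid–ask spread goes back to Kusuoka (1995). Our free boundary problem combines the corrector equation of Hynd (2012) and Possamaï, Soner and Touzi (2015) with the nonlinearity of Barles and Soner (1998).

Section 2 specifies the model and states the first two results. Section 3 gives the sharp constants, and Section 4 concludes. All proofs are in the appendix.

## 2 A pairs trading problem with an adjustable hedge ratio

### 2.1 Model specification

The stock prices are $p$ and $q=pe^x$, where
$$dp=\mu p\,dt+\sigma p\,dB_1,\qquad dx=\kappa(\theta-x)\,dt+\nu\,dB_2 .$$
The Brownian motions have correlation $\rho$, and the interest rate is $r$. We assume $\sigma,\nu,\kappa>0$ and $|\rho|<1$. The parameters and $x(0)$ range over a fixed compact set $\mathcal P$ on which these conditions hold.

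Bid and ask prices are constant multiples of $p$ and $q$. We write the discounted quotes as $(1\pm\varepsilon_i)S_i$, with $i=1$ for $p$ and $i=2$ for $q$. Here $0\le\varepsilon_i<1$, and we put $\varepsilon=\max(\varepsilon_1,\varepsilon_2)$. Let
$$X=x-\theta,\qquad v=(-1,1),\qquad m=\tfrac12\nu^2+\rho\sigma\nu .$$
The returns $d\mathcal R_i=dS_i/S_i$ satisfy
$$d\mathcal R=\alpha(X)\,dt+dN,\qquad dX=v\cdot d\mathcal R-m\,dt, \tag{1}$$
where $\alpha(X)=(\mu-r,\ \mu-r+m-\kappa X)$ and $N=(\sigma B_1,\ \sigma B_1+\nu B_2)$. The covariance matrix $\Sigma$ of $N$ is positive definite, with $v^\top\Sigma v=\nu^2$ and $\Sigma_{22}-\Sigma_{11}=2m$. Write $|\xi|_\Sigma^2=\xi^\top\Sigma\xi$ and
$$\pi(X)=\Sigma^{-1}\alpha(X),\qquad f(X)=\tfrac12|\pi(X)|_\Sigma^2=kX^2+O(1+|X|),\qquad k=\frac{\kappa^2}{2\nu^2(1-\rho^2)} .$$

A strategy is an adapted, right-continuous process $y=(y_1,y_2)$ of share holdings, of finite variation, with $y(0-)=y(T)=0$. Its dollar positions are $z_i=y_iS_i$, and its discounted gain is
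$$G_t=\int_0^t z\cdot d\mathcal R-\sum_i\varepsilon_i\int_{[0,t]}S_i\,|dy_i| .$$
To exclude doubling, we call a strategy *admissible* if $|z_t|/(1+|X_t|)$ is bounded by a constant, which may depend on the strategy. Define
$$\mathcal C(T)=\sup_{y\ \mathrm{admissible}}\ -\log\mathbb E\,e^{-G_T}.$$
For $h\in\mathbb R^2\setminus\{0\}$, let $\mathcal C^h(T)$ be the same supremum over strategies with $y_t\in\mathbb Rh$ for all $t$. The problem of Xing (2019) is the case $h=(1,-1)$.

Both classes of strategies are cones. Hence, with utility $1-e^{-\gamma(\cdot)}$ and initial cash $g_0$, the optimal certainty equivalents are $e^{rT}g_0+\mathcal C(T)/\gamma$ and $e^{rT}g_0+\mathcal C^h(T)/\gamma$.

Neither value increases if we also admit every strategy whose liquidation value is bounded below. Indeed, close such a strategy at the first time that $|z|$ would exceed $n$, let $n\to\infty$, and use dominated convergence.

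### 2.2 Fixed and adjustable ratios

**Theorem 1.** There is a constant $C$, depending only on $\mathcal P$, such that
$$\mathcal C^h(T)\le CT$$
for all $T\ge1$, all $h\ne0$ and all costs, including zero costs.

For the unrestricted problem, put
$$T_1=\min\{T,\varepsilon^{-2/3}\},\qquad T_2=\min\{T,|m|/\varepsilon\},\qquad \Phi=T_1+m^2T_2^2,$$
with $T_1=T_2=T$ when $\varepsilon=0$.

**Theorem 2.** There are positive constants $c,C,T_0,\varepsilon_0$, depending only on $\mathcal P$, such that
$$c\,T\Phi\le\mathcal C(T)\le C\,T\Phi\qquad\text{for all } T\ge T_0 \text{ and } 0\le\varepsilon\le\varepsilon_0 .$$

In this range the best fixed ratio therefore captures a fraction $O(1/\Phi)$ of the optimum. For fixed market parameters, the orders are as follows.

| Problem | Before the crossover | Crossover | After the crossover |
|---|---|---|---|
| Fixed ratio | at most $T$ | none | at most $T$ |
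| Adjustable ratio, $m=0$ | $T^2$ | $T\asymp\varepsilon^{-2/3}$ | $T\varepsilon^{-2/3}$ |
| Adjustable ratio, $m\ne0$ | $T^3$ | $T\asymp\varepsilon^{-1}$ | $T\varepsilon^{-2}$ |

The baseline scenario of Xing (2019) has $m=0.04125$, so its unrestricted version belongs to the last row. Only the larger of the two costs affects the order.

The lower bound comes from the following rule, in which $\eta>0$ is a small constant depending on $\mathcal P$. Start at the target
$$z^*(t,X)=\pi(X)+\eta\,(1-t/T)\,(mT_2^2-T_1X)\,v, \tag{2}$$
return to it whenever $|z-z^*|$ reaches $\eta^{2/3}\sqrt\Phi$, and liquidate at $T$. Holding one half of these positions yields at least $cT\Phi$. The large term in (2) is dollar neutral.

### 2.3 Origin of the exponents

This subsection is heuristic and is not used in the proofs. By (1), a constant dollar position $Av$ earns $A(mT+X_T-X_0)$. Its mean grows with $T$, while its variance stays bounded. Maintaining this position requires trading the two legs separately, at a loss of order $(\varepsilon A^2)^{2/3}$ per unit of time. Maximizing $mA-(\varepsilon A^2)^{2/3}$ gives the order $m^4/\varepsilon^2$.

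If $m=0$, the position $-KXv$ earns at a rate of order $K$. For exponential utility the relevant scenarios have $X^2\asymp K$, hence $A^2\asymp K^3$. Maximizing $K-\varepsilon^{2/3}K^2$ gives the order $\varepsilon^{-2/3}$.

## 3 A free boundary problem and the sharp constants

Now let $\varepsilon_i=\lambda_i\varepsilon$, where $\lambda_1,\lambda_2>0$ are fixed and $\max_i\lambda_i=1$. Put $\|\xi\|=\lambda_1|\xi_1|+\lambda_2|\xi_2|$ and $\Gamma_{ij}=v_iv_j\Sigma_{ij}$, and let $\circ$ denote the componentwise product. Let $\mathcal W$ consist of the smooth convex functions $W$ on $\mathbb R^2$ such that, for some $R$,
$$\partial_iW(\xi)=\lambda_i\operatorname{sgn}\xi_i\quad\text{whenever } |\xi_i|>R,\qquad i=1,2. \tag{3}$$
For $\vartheta\in\mathbb R$ define
$$\mathcal K_\vartheta W=\tfrac12|\xi-\vartheta\,v\circ\nabla W|_\Sigma^2+\tfrac12\operatorname{tr}(\Gamma\nabla^2W),\qquad b(\vartheta)=\sup_{W\in\mathcal W}\inf_\xi\mathcal K_\vartheta W(\xi).$$
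The appendix shows that $b(\vartheta)$ is finite, that $b(0)>0$, and that the free boundary problem
$$\max\big\{b(\vartheta)-\mathcal K_\vartheta w,\ |\partial_1w|-\lambda_1,\ |\partial_2w|-\lambda_2\big\}=0$$
has a convex viscosity solution with a bounded no-transaction region. For a function $u$ of one variable $s$, and for $\bar m\in\mathbb R$ and $b>0$, define
$$\mathcal G_bu=-\tfrac12\nu^2u'+\bar mu+ks^2-b|u|^{4/3},\qquad \Lambda_2(b)=\sup_{u\in C_c^\infty(\mathbb R)}\inf_s\mathcal G_bu(s).$$

**Theorem 3.** Let $\varepsilon\to0$, with $\varepsilon_i=\lambda_i\varepsilon$ as above.

(i) If the market parameters are fixed, $m\neq0$, and $\varepsilon T\to\infty$, then
$$\frac{\varepsilon^2\,\mathcal C(T)}{T}\longrightarrow\Lambda_1:=\sup_{\vartheta\in\mathbb R}\{m\vartheta^3-\vartheta^4b(\vartheta)\}.$$

(ii) If the market parameters converge in $\mathcal P$, $m/\varepsilon^{1/3}\to\bar m\in\mathbb R$, and $\varepsilon^{2/3}T\to\infty$, then
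$$\frac{\varepsilon^{2/3}\,\mathcal C(T)}{T}\longrightarrow\Lambda_2(b(0)),$$
where the right side is computed with the limiting parameters.

Both limits are finite and positive.

For equal volatilities, rescaling $s$ and $u$ gives $\Lambda_2(b(0))=\Lambda_*\,k^{2/3}\nu^{8/3}/b(0)$. Here $\Lambda_*$ is the universal constant obtained with $\nu=k=b=1$ and $\bar m=0$. The eigenvalue $b(0)$, which multiplies $\varepsilon^{2/3}$ in the classical small-cost expansions, thus appears here in the denominator.

## 4 Concluding remark

For an exponential investor with a long horizon and small costs, no choice of trading times and sizes compensates for a fixed ratio of shares. Theorems 2 and 3 show how much can be gained by adjusting the ratio, and that no admissible strategy gains more.

The results are asymptotic and make no numerical claim about the one-year experiments of Xing (2019). The improving strategies take large gross positions, which the model permits because it has no margin requirements or stock borrowing fees. At the crossover horizons, or when one stock is free to trade, we have determined the order but not the constant.

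## Appendix: Proof of Theorems

The positive constants $c,C$ may change from line to line. In the proofs of Theorems 1 and 2 they depend only on $\mathcal P$. Afterwards they may also depend on the $\lambda_i$ and on auxiliary choices, but never on $\varepsilon$ or $T$.

Let $\mathcal A$ be the generator of the diffusion
$$dX=v\cdot dN-m\,dt,\qquad dz_i=z_i\,dN_i. \tag{4}$$
For a smooth function $F(t,X,z)$, put
$$\Pi=z+z\circ F_z+F_Xv,\qquad \mathcal HF=F_t+\mathcal AF+f-\tfrac12|\Pi-\pi|_\Sigma^2 .$$
Let $Y_t=G_t+F(t,X_t,z_t)$. In the absence of trading, (1) gives $dY=\Pi\cdot d\mathcal R+(F_t+\mathcal AF)\,dt$. Hence, in general,
$$e^{-Y_t}=Z_t\exp\Big(-Y_{0-}-\int_0^t\mathcal HF\,dt'-I_t\Big), \tag{5}$$
where $Z$ is the stochastic exponential of $-\int\Pi\cdot dN$, and $I_t$ is the cumulative change of $Y$ caused by trades, costs included.

**Lemma 1.**

(a) Let $\tilde\alpha$ be progressively measurable, with $|\tilde\alpha|/(1+|X|)$ bounded. Girsanov's transformation defines a probability $\mathbb Q$ under which $\mathcal R$ has drift $\tilde\alpha$. If $G_T$ is bounded above by a random variable of $\mathbb Q$-mean zero, then
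$$-\log\mathbb Ee^{-G_T}\le C\,\mathbb E_{\mathbb Q}\int_0^T(1+X^2+|\tilde\alpha|^2)\,dt .$$

(b) Consider an admissible strategy with a deterministic initial trade and finitely many trades in $(0,T)$, none of which decreases $Y$. Suppose that $\mathcal HF\ge H(t)$ along its path and that $Y_{T-}\le G_T+\Delta+C_0|X_T|$, with $H,\Delta,C_0$ deterministic. Then, for $0<\eta<1$,
$$\mathcal C(T)\ge(1-\eta)\Big(Y_0+\int_0^TH\,dt-\Delta\Big)-C(\eta,C_0).$$

(c) Let $F=F(X,z)$ satisfy $|F_{z_i}|\le\varepsilon_i$, $\mathcal HF\le H$ and $F(X,0)\ge F(X_0,0)-\Delta$ everywhere, for constants $H,\Delta$. Suppose that $F_X=\varphi'(X)+O(1+|X|)$ for a smooth $\varphi$ with $X\varphi'(X)$ bounded below. Then $\mathcal C(T)\le HT+\Delta$.

*Proof.* The process $Z$ is a true martingale whenever $|\Pi|$ is bounded by a continuous function of $X$ and $-Xv^\top\Sigma\Pi/(1+X^2)$ is bounded above. To see this, stop when $|X|=n$. Under the stopped change of measure, $X$ has drift $-\kappa X-v^\top\Sigma\Pi$. Gronwall's inequality bounds its second moment uniformly in $n$. Stopping before $T$ therefore has probability $O(n^{-2})$ under that measure, and $\mathbb EZ_T=1$ follows.

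For (a), apply this criterion with $\Sigma^{-1}(\alpha-\tilde\alpha)$ in place of $\Pi$. Jensen's inequality gives
$$-\log\mathbb Ee^{-G_T}\le\mathbb E_{\mathbb Q}\log Z_T=\tfrac12\mathbb E_{\mathbb Q}\int_0^T|\Sigma^{-1}(\alpha-\tilde\alpha)|_\Sigma^2\,dt .$$

For (b), $Z$ is a supermartingale, so (5) gives $\mathbb Ee^{-Y_{T-}}\le\exp(-Y_0-\int H)$. Multiply the strategy by $1-\eta$. By Hölder's inequality,
$$\mathbb Ee^{-(1-\eta)G_T}\le\big(e^\Delta\,\mathbb Ee^{-Y_{T-}}\big)^{1-\eta}\big(\mathbb Ee^{C_0|X_T|/\eta}\big)^\eta .$$
The last factor is bounded, since $X_T$ is Gaussian with mean and variance bounded in $T$.

For (c), every admissible strategy has $I_T\le0$ and meets the martingale criterion. By (5), $e^{-G_T}\ge e^{-HT-\Delta}Z_T$. Take expectations. $\square$

***Proof of Theorem 1.*** Let $(n_1,n_2)$ be the unit vector in the direction of $(h_1S_1,h_2S_2)$. It is a function of $X$. Take
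$$\tilde\alpha=-X(n_1+n_2)\,(-n_2,n_1).$$
If $y\in\mathbb Rh$, then $z\cdot\tilde\alpha=0$. Thus $\int z\cdot d\mathcal R$ is a $\mathbb Q$-martingale that dominates $G$. By Lemma 1(a), it suffices to prove $\mathbb E_{\mathbb Q}\int_0^TX^2dt\le CT$.

Under $\mathbb Q$, the drift of $X$ is $-X(n_1+n_2)^2-m$. If $h_1h_2<0$, then $(n_1+n_2)^2=1-\operatorname{sech}(X-X_*)$ for a constant $X_*$. Otherwise $(n_1+n_2)^2\ge1$, and we set $X_*=0$. In both cases $(n_1+n_2)^2\ge1-\operatorname{sech}j$, where $j=|X|-|X_*|$.

Define $\Psi\in C^2$ by
$$\Psi(0)=0,\qquad \Psi'(X)=X|X|\,(2-\tanh Mj).$$
Then $0\le\Psi\le|X|^3$, and the $\mathbb Q$-drift of $\Psi(X)$ is at most
$$3\nu^2|X|-X^2\Big\{\tfrac12\nu^2M\operatorname{sech}^2(Mj)+|X|(1-\operatorname{sech}j)-3|m|\Big\}.$$
Choose $M$ with $\frac12\nu^2M\operatorname{sech}^2(1)\ge3|m|+2$ on $\mathcal P$. The expression in braces is at least $2$ if $|j|\le1/M$. It is also at least $2$ if $|j|>1/M$ and $|X|$ exceeds a constant independent of $X_*$. The drift is therefore at most $C-X^2$, and $\mathbb E_{\mathbb Q}\int_0^TX^2dt\le|X_0|^3+CT$. $\square$

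***Proof of Theorem 2.*** *(i) Lower bound.* Let $0<\eta<1$, and put $K=\eta T_1$, $a=\eta mT_2^2$ and $D=\eta^{2/3}\sqrt\Phi$. We will fix $\eta$ first and then choose $T_0,\varepsilon_0$, so we may assume $K\ge1$. The definitions give
$$\frac KT\le\eta,\quad \frac{|a|}T\le\eta\sqrt\Phi,\quad |m|K\le\eta\sqrt\Phi,\quad \frac{\varepsilon K^2}D\le\eta^{4/3},\quad \frac{\varepsilon a^2}D\le\eta^{4/3}\Phi,\quad \varepsilon D\le C. \tag{6}$$
For the third inequality, note that $m^2T_1\le1$ if $|m|\le\varepsilon^{1/3}$, and $T_1\le T_2$ otherwise. The fourth and fifth use $\varepsilon T_1^{3/2}\le1$ and $\varepsilon T_2\le|m|$.

Set
$$\varphi=(1-t/T)(\tfrac12KX^2-aX),\qquad \psi=-\frac{2\varepsilon}D|z-z^*|^2,\qquad F=\varphi+\psi,$$
where $z^*=\pi-\varphi_Xv$ is the target (2). Use the rule described there. It is admissible, and it makes finitely many trades by the uniform continuity of the paths of $\log S_i$ and $z^*$. Each return to the target raises $\psi$ by $2\varepsilon D$ and costs at most $\sqrt2\,\varepsilon D$, so it does not decrease $Y$.

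Let $J=K(1+|X|)+|a|+D$. On $\{|z-z^*|\le D\}$, the quantities $|z|$, $|z^*_X|$ and $|z_t^*|$ are at most $CJ$, and $z^*_{XX}=0$. Hence
$$|\psi_t+\mathcal A\psi|\le C\varepsilon J^2/D,\qquad |\Pi-\pi|\le D+C\varepsilon J .$$
Since $\varepsilon^2\le C\varepsilon/D$, (6) yields
$$|\psi_t+\mathcal A\psi|+|\Pi-\pi|_\Sigma^2\le C\eta^{4/3}(\Phi+X^2)+C .$$
Also by (6),
$$\begin{aligned}\varphi_t+\mathcal A\varphi&=-\frac{KX^2}{2T}+\frac{aX}T+(1-t/T)\big(\tfrac12\nu^2K+ma-mKX\big)\\&\ge c\eta(1-t/T)\Phi-2\eta^{2/3}X^2-\eta^{4/3}\Phi .\end{aligned}$$
For small $\eta$, the bound $f\ge kX^2/2-C$ absorbs the terms in $X^2$. Thus
$$\mathcal HF\ge c\eta(1-t/T)\Phi-C\eta^{4/3}\Phi-C .$$
At the endpoints, $Y_0\ge-C(1+|a|)\ge-CT\sqrt\Phi$ and $Y_{T-}\le G_T+C(1+|X_T|)$. Lemma 1(b), with scaling factor $1/2$, gives
$$\mathcal C(T)\ge T\big(c\eta\Phi-C\eta^{4/3}\Phi-C\sqrt\Phi\big).$$
Fix $\eta$ small. Then choose $T_0$ and $1/\varepsilon_0$ large, which makes $\Phi\ge T_1$ large. The lower bound follows.

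*(ii) Upper bound.* Lemma 1(a) with $\tilde\alpha=0$ gives
$$\mathcal C(T)\le CT(T+m^2T^2). \tag{7}$$
For small $\varepsilon>0$ we will also prove
$$\mathcal C(T)\le CT(\varepsilon^{-2/3}+m^4\varepsilon^{-2}). \tag{8}$$
These two bounds suffice. If $T$ is below both $\varepsilon^{-2/3}$ and $|m|/\varepsilon$, use (7), and if it is above both, use (8). If $|m|/\varepsilon\le T\le\varepsilon^{-2/3}$, then $m^2T\le1$. If $\varepsilon^{-2/3}\le T\le|m|/\varepsilon$, then $m^2T\ge1$. In these two cases $T+m^2T^2\le2\Phi$.

To prove (8), choose $j$ with $\varepsilon_j=\varepsilon$, and let $i$ be the other index. We construct prices $\tilde S_j=S_je^U$ and $\tilde S_i=S_i$ inside the quotes that are martingales under some $\mathbb Q$ and whose log-ratio still reverts. Put
$$\delta=\varepsilon^{1/3},\qquad \tilde X=X+v_jU,\qquad \beta=-\delta\tanh(\delta\tilde X),\qquad \ell(U)=-\log\cos(4U/\varepsilon).$$
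Define $\chi=\chi(\tilde X)>-1$ by
$$\Sigma_{jj}(1+\chi)^2=\Sigma_{jj}-2v_j(m+\beta)=\Sigma_{ii}-2v_j\beta .$$
This is possible for small $\varepsilon$, and $|\chi|\le\bar\chi:=C(|m|+\delta)$. Let $U_0=0$, $\tilde\alpha_i=0$, and
$$\tilde\alpha_j=v_j(m+\beta)+\Sigma_{jj}\chi^2\ell'(U),\qquad dU=\chi\,(d\mathcal R_j-\tilde\alpha_j\,dt)-\Sigma_{jj}\chi^2\ell'(U)\,dt .$$
This equation has a strong solution up to $\tau_n=T\wedge\inf\{t:\ell(U_t)=n\}$. After $\tau_n$, freeze $U$ and set $\chi=0$ and $\tilde\alpha=0$. Then $\tilde\alpha$ is bounded and defines a measure $\mathbb Q=\mathbb Q_n$.

Let $N^{\mathbb Q}=\mathcal R-\int\tilde\alpha\,dt$. Itô's formula gives
$$d\tilde S_j/\tilde S_j=(1+\chi)\,dN_j^{\mathbb Q},\qquad d\tilde S_i/\tilde S_i=dN_i^{\mathbb Q}.$$
Since $|U|<\varepsilon/2$, both prices lie inside the quotes. For every admissible strategy,
$$G_T\le-\int_{[0,T]}\tilde S\cdot dy=\int_0^Ty\cdot d\tilde S,$$
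and the last integral has $\mathbb Q$-mean zero. It remains to estimate the right side of Lemma 1(a).

Before $\tau_n$, the $\mathbb Q$-drift of $\ell(U)$ is $\frac12\Sigma_{jj}\chi^2(16\varepsilon^{-2}-\ell'^2)$, because $\ell''=16\varepsilon^{-2}+\ell'^2$. As $\ell\ge0$, we obtain
$$\mathbb E_{\mathbb Q}\int_0^{\tau_n}\chi^2\ell'^2dt\le\frac{16\bar\chi^2T}{\varepsilon^2},\qquad \mathbb Q(\tau_n<T)\le\frac{CT}{n\varepsilon^2}.$$
Consequently $\mathbb E_{\mathbb Q}\int_0^T|\tilde\alpha|^2dt\le CT(1+\bar\chi^4\varepsilon^{-2})$.

Before $\tau_n$, the process $\tilde X$ has $\mathbb Q$-drift $\beta$ and volatility at most $C$. The drift of $|\tilde X|^3$ is thus at most
$$C|\tilde X|-3\delta\tilde X^2\tanh(\delta|\tilde X|)\le C/\delta-\delta\tilde X^2 .$$
Hence $\mathbb E_{\mathbb Q}\int_0^{\tau_n}\tilde X^2dt\le CT\delta^{-2}$. On all of $[0,T]$, the drift and volatility of $\tilde X$ are bounded uniformly in $n$. By the Cauchy–Schwarz inequality, $\mathbb E_{\mathbb Q}\int_{\tau_n}^T\tilde X^2dt\to0$ as $n\to\infty$. Lemma 1(a) now gives $\mathcal C(T)\le CT(\delta^{-2}+\bar\chi^4\varepsilon^{-2})$, which implies (8). $\square$

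Theorem 3 requires three more lemmas. We first record some properties of $\mathcal W$. By (3) and convexity, $\nabla W$ takes values in $\mathbb B=[-\lambda_1,\lambda_1]\times[-\lambda_2,\lambda_2]$. The functions $W-\|\xi\|$, $W-\xi\cdot\nabla W$ and $\nabla^2W$ are bounded, and $\partial_i\partial_jW=0$ if $|\xi_i|>R$. Moreover,
$$\mathcal K_\vartheta W\ge c|\xi|^2-C\vartheta^2\qquad\text{uniformly over }\mathcal W. \tag{9}$$
Thus $\inf_\xi\mathcal K_\vartheta W$ is continuous under changes of $\vartheta$ and under local $C^2$ convergence within $\mathcal W$.

Call $W\in\mathcal W$ *strict* if there are $R,c>0$ such that, for $i=1,2$,
$$\partial_i^2W\ge c\ \text{ when }|\xi_i|\le R,\qquad \operatorname{sgn}(\xi_i)\,\partial_iW\ge c\ \text{ when }|\xi_i|>R .$$
Given $W\in\mathcal W$ with radius $R$ in (3), choose an even smooth convex function $g$ with $g''>0$ on $[-R,R]$ and $g'=1$ on $[R+1,\infty)$. Then $(1-\eta)W+\eta\sum_i\lambda_ig(\xi_i)$ is strict for $0<\eta<1$. Hence the supremum defining $b(\vartheta)$ may be restricted to strict functions. A strict function has $\inf\mathcal K_0W>0$, so $b(0)>0$.

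**Lemma 2.** The number $b(\vartheta)$ is finite. For each $\eta>0$ there are a coercive convex function $W$, a bounded open set $\mathcal N$ and a compact set $\mathcal N_0\subset\mathcal N$ such that:

- $W$ is smooth near $\overline{\mathcal N}$, and $\mathcal K_\vartheta W\le b(\vartheta)+\eta$ on $\overline{\mathcal N}$;
- for every $\xi$, all minimizers of $\xi'\mapsto W(\xi')+\|\xi-\xi'\|$ lie in $\mathcal N_0$.

*Proof. Step 1: a discrete eigenproblem.* For $\tau>0$ put
$$\mathcal T_\tau w(\xi)=\tfrac\tau2|\xi|_\Sigma^2+\vartheta^{-2}\log\mathbb E\exp\big\{\vartheta^2w\big(\xi+v\circ(N_\tau-\tau\vartheta\Sigma\xi)\big)\big\}.$$
For $\vartheta=0$ the second term means $\mathbb Ew(\xi+v\circ N_\tau)$. This operator is monotone, commutes with adding constants, and preserves convexity. For smooth $g$ with bounded derivatives, $(\mathcal T_\tau g-g)/\tau\to\mathcal K_\vartheta g$ locally uniformly.

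The convex functions that vanish at $0$ and are 1-Lipschitz for $\|\cdot\|$ form a convex set, compact for local uniform convergence. On this set, Jensen's inequality gives
$$\mathcal T_\tau w-w\ge\tau\big(\tfrac12|\xi|_\Sigma^2-C|\xi|\big). \tag{10}$$
Apply $\mathcal T_\tau$, take the infimal convolution with $\|\cdot\|$, and subtract the value at $0$. This maps the set into itself, continuously by dominated convergence and (10). The Schauder–Tychonoff theorem gives $w_\tau$ and $b_\tau$ with
$$w_\tau(\xi)+\tau b_\tau=\min_{\xi'}\{\mathcal T_\tau w_\tau(\xi')+\|\xi-\xi'\|\}. \tag{11}$$

The minimum points of $|\xi|^2-w_\tau$ are uniformly bounded. Comparing $w_\tau$ with $|\xi|^2$ at such a point gives $b_\tau\le C$ for small $\tau$. By the Lipschitz property, a minimizer $\xi'$ in (11) satisfies
$$\mathcal T_\tau w_\tau(\xi')=w_\tau(\xi')+\tau b_\tau,\qquad w_\tau(\xi)=w_\tau(\xi')+\|\xi-\xi'\|. \tag{12}$$
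With (10), this gives $b_\tau\ge-C$ and $|\xi'|\le R$, uniformly for small $\tau$. Therefore $w_\tau(\xi)=\min_{|\xi'|\le R}\{w_\tau(\xi')+\|\xi-\xi'\|\}$, and $w_\tau$ satisfies (3). If $w_\tau$ has a subgradient in $\operatorname{int}\mathbb B$ at $\xi$, then (12) forces $\xi'=\xi$.

*Step 2: the limit.* Along a sequence $\tau\to0$, we have $b_\tau\to\hat b$ and $w_\tau\to w$ locally uniformly, where $w$ is convex and satisfies (3). For smooth $g$:

(A) if $g$ touches $w$ from above at $\xi$, then $\mathcal K_\vartheta g(\xi)\ge\hat b$;

(B) if $g$ touches $w$ from below at $\xi$ and $\nabla g(\xi)\in\operatorname{int}\mathbb B$, then $\mathcal K_\vartheta g(\xi)\le\hat b$.

The argument is that of Barles and Souganidis (1991). Since the $w_\tau$ are equi-Lipschitz, we can modify $g$, keeping its first two derivatives at $\xi$, so that it has bounded derivatives and $w_\tau-g$ has global extrema at points $\xi_\tau\to\xi$. At $\xi_\tau$ we have $\tau b_\tau\le\mathcal T_\tau w_\tau-w_\tau\le\mathcal T_\tau g-g$ in case (A), and $\tau b_\tau=\mathcal T_\tau w_\tau-w_\tau\ge\mathcal T_\tau g-g$ in case (B). Divide by $\tau$ and pass to the limit.

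Let $\mathcal O$ be the set where the subdifferential $\partial w$ meets $\operatorname{int}\mathbb B$. It is bounded by (3). Suppose that $\partial w(\xi)$ is not a singleton for some $\xi\in\mathcal O$. Then it contains points $p_0\pm p_1$ with $p_0\in\operatorname{int}\mathbb B$ and $p_1\ne0$. For every $L$, the function
$$\xi'\mapsto w(\xi)+p_0\cdot(\xi'-\xi)+L\,\big(p_1\cdot(\xi'-\xi)\big)^2$$
touches $w$ locally from below, contradicting (B) for large $L$. So $w$ is differentiable on $\mathcal O$, and $\mathcal O$ is open by upper semicontinuity of $\partial w$.

For $\vartheta\ne0$, the substitution $\hat w=e^{\vartheta^2w}$ makes the operator linear:
$$\vartheta^2\hat w\,\mathcal K_\vartheta w=\tfrac12\operatorname{tr}(\Gamma\nabla^2\hat w)-\vartheta\,(\Sigma\xi)\cdot(v\circ\nabla\hat w)+\tfrac12\vartheta^2|\xi|_\Sigma^2\hat w. \tag{13}$$
For $\vartheta=0$ take $\hat w=w$. By (A) and (B), $\hat w$ is a viscosity solution on $\mathcal O$ of a linear uniformly elliptic equation with smooth coefficients. Hence $w$ is smooth there, with $\mathcal K_\vartheta w=\hat b$.

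*Step 3: identification of $\hat b$.* Put $W=(1+\eta)w$, and let $\mathcal N_0$ be the set where $\partial W$ meets $\mathbb B$. It is a compact subset of $\mathcal O$ and contains all the minimizers in the statement. Choose an open set $\mathcal N\supset\mathcal N_0$ with closure in $\mathcal O$. On $\mathcal O$, the quantities $\xi$, $\nabla w$ and $\operatorname{tr}(\Gamma\nabla^2w)\in[0,2\hat b]$ are bounded. Thus $\mathcal K_\vartheta W\le\hat b+C\eta$ there for $\eta\le1$.

For any $\tilde W\in\mathcal W$, the coercive function $W-\tilde W$ attains its minimum at a point of $\mathcal N_0$. At that point $\mathcal K_\vartheta\tilde W\le\mathcal K_\vartheta W$. Letting $\eta\to0$ gives $b(\vartheta)\le\hat b$.

Conversely, (A) and Alexandrov's theorem give $\mathcal K_\vartheta w\ge\hat b$ almost everywhere. The singular part of the Hessian of the convex function $\hat w$ is nonnegative, so the corresponding linear inequality for $\hat w$ holds in distributions. Mollify $\hat w$ at radius $\iota$ and undo the substitution. The result $\tilde W$ belongs to $\mathcal W$, because (3) is preserved with a larger $R$ and mixtures of log-convex functions are log-convex. It satisfies
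$$\mathcal K_\vartheta\tilde W\ge\hat b-C\iota(1+|\xi|).$$
For $\vartheta\ne0$ this follows from (13) and $|\nabla\hat w|\le C\hat w$, and for $\vartheta=0$ it is immediate. Together with (9), it gives $b(\vartheta)\ge\hat b$. Rescaling $\eta$ completes the proof. $\square$

**Lemma 3.** The map $\Lambda_2:(0,\infty)\to[0,\infty]$ is continuous. If $\Lambda>\Lambda_2(b)$ and $M>(k/b)^{3/4}$, there is a smooth $u$ such that $\mathcal G_bu\le\Lambda$ on $\mathbb R$ and, for large $|s|$,
$$u(s)=u_\infty(s):=-M\operatorname{sgn}(s)|s|^{3/2}.$$

*Proof.* For $0<t<1$ we have $\mathcal G_b(tu)\ge t\,\mathcal G_{bt^{1/3}}u$. Hence $t\Lambda_2(bt^{1/3})\le\Lambda_2(b)\le\Lambda_2(bt^{1/3})$, which proves continuity.

Fix $\Lambda'\in(\Lambda_2(b),\Lambda)$. We claim that the differential equation $\mathcal G_bu=\Lambda'$ has no solution on all of $\mathbb R$. Suppose that $u$ is one. Let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$, and put $g=(1-\eta)\chi(s/R)^4$. Then
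$$\mathcal G_b(gu)=g\Lambda'+(1-g)ks^2+b(g-g^{4/3})|u|^{4/3}-\tfrac12\nu^2g'u .$$
We have $g-g^{4/3}\ge c_\eta\chi(s/R)^4$ and $|g'|\le C\chi(s/R)^3/R$. If $kR^2\ge\Lambda'$, Young's inequality gives
$$\mathcal G_b(gu)\ge(1-\eta)\Lambda'-C_\eta R^{-4}.$$
After mollifying $gu$, this contradicts $\Lambda'>\Lambda_2(b)$ for small $\eta$ and large $R$.

Along any solution, $u'$ is bounded above on bounded intervals. Every solution started at $s=0$ therefore tends to $-\infty$ at some $s_+>0$, or to $+\infty$ at some $s_-<0$. On bounded intervals, $u'\le-c|u|^{4/3}$ once $|u|$ is large. So each alternative holds for a nonempty open set of values $u(0)$. Since $\mathbb R$ is connected, some solution satisfies both.

Choose $R>\max|s_\pm|$ such that $\mathcal G_bu_\infty\le0$ for $|s|\ge R$. Choose $L>M(R+1)^{3/2}$ such that the constants $\pm L$ satisfy $\mathcal G_b(\pm L)\le0$ on $[-R,R]$. Truncate the solution at $\pm L$ and extend it by these constants to $[-R,R]$.

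Just outside this interval, join it to $u_\infty$ by two short linear pieces. Both pieces are increasing, so $\mathcal G_bu\le0$ on them if they are steep enough. The resulting locally Lipschitz function satisfies $\mathcal G_bu\le\Lambda'$ almost everywhere. Mollifying it on a compact set gives the claim. $\square$

We treat the two cases of Theorem 3 together. Put
$$\begin{aligned}&\text{case (i):}&&\delta=\varepsilon,\quad\omega=1,&&\mathcal Du=mu;\\ &\text{case (ii):}&&\delta=\omega=\varepsilon^{1/3},&&\mathcal Du=\bar mu-\tfrac12\nu^2u'.\end{aligned}$$
In both cases $\varepsilon=\omega^2\delta$ and $\omega\delta T\to\infty$. Write $s=\delta X$ and $\langle s\rangle=1+|s|$. Let $u(s)$ and $D(s)$ be fixed smooth functions with
$$c\le D\le C\langle s\rangle,\qquad |D'|+|D''|\le C,\qquad u^2\le CD\langle s\rangle^2,\qquad |u'|+|u''|\le C\langle s\rangle. \tag{14}$$
Given a function $W(s,\xi)$, define
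$$\varphi(X)=-\frac1{\omega\delta^3}\int_0^su,\qquad z^*=\pi+\frac{u\,v}{\omega\delta^2},\qquad \xi=\frac{\delta(z-z^*)}{D},\qquad F=\varphi-\omega^2D\,W(s,\xi). \tag{15}$$
Below, $\nabla$ acts on $\xi$. Note that $F_z=-\varepsilon\nabla W$.

**Lemma 4.** Let $W(s,\xi)$ be smooth and independent of $s$ for large $|s|$, with $W(s,\cdot)\in\mathcal W$ for a common $R$. Then, as $\varepsilon\to0$, uniformly in $(X,z)$,
$$\delta^2\mathcal HF=\mathcal Du+ks^2-\frac{u^2}{2D}\operatorname{tr}(\Gamma\nabla^2W)-\big(\tfrac12+o(1)\big)|\Theta|_\Sigma^2+o(1)\langle s\rangle^2, \tag{16}$$
where $\Theta=D\xi-(\varepsilon D\xi+\omega uv)\circ\nabla W$ and the right side uses the limiting parameters. The same holds for the function $W$ of Lemma 2, uniformly over $\xi\in\overline{\mathcal N}$.

*Proof.* Put $\zeta=\delta(z-z^*)$ and $P(s,\zeta)=D\,W(s,\zeta/D)$, so that $F=\varphi-\omega^2P$. Then
$$P_\zeta=\nabla W,\qquad P_{\zeta\zeta}=\frac{\nabla^2W}D,\qquad P_s=D'(W-\xi\cdot\nabla W)+DW_s,\qquad P_{s\zeta}=\nabla W_s-\frac{D'}D\nabla^2W\,\xi,$$
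$$P_{ss}=D''(W-\xi\cdot\nabla W)+\frac{D'^2}D\,\xi^\top\nabla^2W\,\xi+2D'(W_s-\xi\cdot\nabla W_s)+DW_{ss}.$$
All of these are bounded, by (3) and (14). Second derivatives involving $\zeta_l$ vanish unless $|\xi_l|\le R$. In the setting of Lemma 2 the same facts hold because $\xi$ stays in a compact set.

Under (4), the drift of $\omega\delta\zeta_l$ is $-\omega\delta^2\mathcal Az_l^*=O(\delta\langle s\rangle)$. When $|\xi_l|\le R$, its martingale part is
$$\omega\delta^2\big(z_l\,dN_l-\partial_Xz_l^*\;v\cdot dN\big)=uv_l\,dN_l+O(\delta\langle s\rangle)\cdot dN .$$
The drift and volatility of $s$ are $O(\delta)$. Since $|u|/D\le C\langle s\rangle$, Itô's formula gives
$$\omega^2\delta^2\mathcal AP=\frac{u^2}{2D}\operatorname{tr}(\Gamma\nabla^2W)+O(\delta\langle s\rangle^2).$$
Direct differentiation gives
$$\delta^2\mathcal A\varphi=\frac m\omega u-\frac{\delta\nu^2}{2\omega}u',\qquad \delta^2f=ks^2+O(\delta\langle s\rangle),\qquad F_X-\varphi'=-\omega^2\delta(P_s-z_X^*\cdot\nabla W)=O(\langle s\rangle).$$
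Since $z^*=\pi-\varphi'v$, we also obtain
$$\delta(\Pi-\pi)=\zeta-\varepsilon\delta\,z\circ\nabla W+O(\delta\langle s\rangle)=\Theta+O(\delta\langle s\rangle).$$
Thus $\delta^2|\Pi-\pi|_\Sigma^2=(1+O(\delta))|\Theta|_\Sigma^2+O(\delta\langle s\rangle^2)$. Add these terms. By (14), replacing the parameters by their limits produces only errors of the form allowed in (16). $\square$

We use two consequences of (16). First, uniformly for $s$ in a bounded set,
$$\delta^2\mathcal HF=\mathcal Du+ks^2-(1+o(1))\mathcal L+o(1),\qquad \mathcal L=\frac{u^2}{2D}\operatorname{tr}(\Gamma\nabla^2W)+\tfrac12|D\xi-\omega_0uv\circ\nabla W|_\Sigma^2, \tag{17}$$
where $\omega_0=1$ in case (i) and $\omega_0=0$ in case (ii).

Second, wherever $W(s,\cdot)$ equals a fixed strict function and $u^2/D\le D^2+\omega^2u^2$,
$$\delta^2\mathcal HF\le\mathcal Du+ks^2-c_W\,u^2/D+o(1)\langle s\rangle^2, \tag{18}$$
with $c_W>0$ independent of $u$ and $D$. To see this, consider the short leg, that is, an index $i$ with $uv_i\le0$, and take $R$ from the definition of strictness. If $|\xi_i|\le R$, then $\operatorname{tr}(\Gamma\nabla^2W)\ge c$. Otherwise both $D\xi_i(1-\varepsilon\partial_iW)$ and $-\omega uv_i\partial_iW$ have the sign of $\xi_i$, so $|\Theta_i|\ge c(D+\omega|u|)$.

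***Proof of Theorem 3.*** *Lower bounds.* Take $W,\mathcal N,\mathcal N_0$ from Lemma 2, a function $u\in C_c^\infty$, and a smooth positive $D$ that is constant outside a compact set. Define $F$ by (15).

Trade at time $0$ so that $\xi\in\mathcal N_0$. Whenever $\xi$ reaches $\partial\mathcal N$, trade to the minimizer $\xi'$ of least Euclidean norm in Lemma 2. Liquidate at $T$. Each intermediate trade changes $Y$ by
$$\omega^2D\,\big[W(\xi)-W(\xi')-\|\xi-\xi'\|\big]\ge0 .$$
The strategy is admissible. Between trades $\xi$ travels a fixed positive distance, so uniform continuity of the paths makes the number of trades finite.

In Lemma 1(b), $|Y_0|$ and $\Delta$ are $O(\omega^{-1}\delta^{-3})=o(T\delta^{-2})$, and $C_0$ is bounded. So any uniform bound $\delta^2\mathcal HF\ge H-o(1)$ on $\{\xi\in\overline{\mathcal N}\}$ implies $\liminf\delta^2\mathcal C(T)/T\ge H$. For large $|s|$, such a bound follows from the term $ks^2$ in (16). It therefore suffices to check (17).

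*Case (i).* Fix $\vartheta\ne0$ and take $D=\vartheta^2$. Let $u=\vartheta^3$ on $[-R_1,R_1]$, with $|u|\le|\vartheta|^3$ everywhere. On this interval,
$$\mathcal L=\vartheta^4\mathcal K_\vartheta W\le\vartheta^4(b(\vartheta)+\eta).$$
Outside it, $mu-\mathcal L$ is bounded below independently of $R_1$, while $ks^2\ge kR_1^2$. For large $R_1$ we may thus take $H=m\vartheta^3-\vartheta^4(b(\vartheta)+\eta)$. The value $\vartheta=0$ is covered by $\mathcal C(T)\ge0$. This gives the lower bound $\Lambda_1$.

*Case (ii).* Take $\vartheta=0$, any $u\in C_c^\infty$, and $D=(u^2+\eta^2)^{1/3}$. Then
$$\mathcal L\le D^2\mathcal K_0W\le(b(0)+\eta)(|u|^{4/3}+\eta^{4/3}).$$
We may take $H=\inf_s\mathcal G_{b(0)+\eta}u-(b(0)+\eta)\eta^{4/3}$. Optimize over $u$ and let $\eta\to0$. By Lemma 3, this gives the lower bound $\Lambda_2(b(0))$.

Comparison with the upper bound of Theorem 2 shows that both constants are finite.

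*Upper bounds.* We choose $W$ as in Lemma 4, so that $|F_{z_i}|\le\varepsilon_i$. For large $|s|$, the function $u$ will equal $-Ms$ or $u_\infty$. Then $X\varphi'$ is bounded below, and $-\int_0^su$ grows faster than $\langle s\rangle+|u|$. Since
$$|F(X,0)-\varphi(X)|\le C\big(\langle s\rangle+\omega|u|/\delta\big),$$
Lemma 1(c) applies with $\Delta=O(\omega^{-1}\delta^{-3})=o(T\delta^{-2})$. It remains to bound $\delta^2\mathcal HF$ from above for all $(X,z)$.

*Case (i).* For $A\in\mathbb R$ put
$$\mathcal K^AW=\tfrac12|\xi-Av\circ\nabla W|_\Sigma^2+\tfrac12A^2\operatorname{tr}(\Gamma\nabla^2W).$$
If $A=\vartheta^3\ne0$, then $\mathcal K^A[\vartheta^2W(\cdot/\vartheta^2)]=\vartheta^4(\mathcal K_\vartheta W)(\cdot/\vartheta^2)$. Fix $\eta>0$. By the definitions of $b$ and $\Lambda_1$, and by continuity in $A$, every real number has a neighborhood on which a single $W\in\mathcal W$ satisfies
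$$\mathcal K^AW\ge mA-\Lambda_1-\eta\quad\text{on }\mathbb R^2. \tag{19}$$
Near $A=0$ any $W$ will do, since $\Lambda_1\ge0$.

Fix a strict function $W_\infty$. The short-leg argument gives $\mathcal K^AW_\infty\ge cA^2$, so $W_\infty$ satisfies (19) for all large $|A|$. We thus obtain a finite open cover of $\mathbb R$, with associated functions $W_j$. Take a subordinate smooth partition of unity $\chi_j(A)$ that uses only $W_\infty$ for large $|A|$. Set
$$u=-Ms,\qquad D=1,\qquad W(s,\xi)=\log\sum_j\chi_j(u(s))\,e^{W_j(\xi)} .$$
These functions meet (14) and the hypotheses of Lemma 4. As in (13), $e^W\mathcal K^AW$ is linear in $e^W$. Hence $W(s,\cdot)$ satisfies (19) with $A=u(s)$.

By (18), there is $A_1$, independent of all sufficiently large $M$, such that $\mathcal HF\le0$ on $\{|u|\ge A_1\}$ for small $\varepsilon$. On $\{|u|\le A_1\}$, (17) and (19) give
$$\delta^2\mathcal HF\le\Lambda_1+\eta+kA_1^2/M^2+o(1).$$
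Let $\varepsilon\to0$, then $M\to\infty$, and then $\eta\to0$.

*Case (ii).* Let $b'=b(0)-\eta>0$, and choose a strict $W$ with $\mathcal K_0W\ge b'$. Choose $M$ with $\min(c_W,b')M^{4/3}>k$. Take $u$ from Lemma 3 with $\mathcal G_{b'}u\le\Lambda_2(b')+\eta$, and put $D=(u^2+\eta^2)^{1/3}$. Then (14) holds, and
$$|u|^{4/3}-\eta^{4/3}\le u^2/D\le D^2 .$$
By (18), $\mathcal HF\le0$ outside a fixed bounded set of $s$, for small $\varepsilon$. On that set we have $\mathcal L\ge(u^2/D)\,\mathcal K_0W\ge b'(|u|^{4/3}-\eta^{4/3})$, so (17) gives
$$\delta^2\mathcal HF\le\Lambda_2(b')+\eta+b'\eta^{4/3}+o(1).$$
Let $\varepsilon\to0$ and then $\eta\to0$, using the continuity in Lemma 3.

This proves both limits. They are positive by the lower bound of Theorem 2. $\square$
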